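# The Best Tuning of Optimistic Q-learning in Infinite-horizon Average-reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic Q-learning (Wei et al., 2020) has regret $\tilde O(\sigma(SA)^{1/3}T^{2/3})$ in weakly communicating MDPs, where $\sigma$ is a known bound on the span of the optimal value function. We determine how far this can be improved by changing the discount factor, the step sizes and the bonuses. First, with a bonus proportional to the step size and discount factor $1-1/H$, the regret is $\tilde O(SAH^2+\sigma T/H)$ for all $\sigma\ge1$ at once. This gives $\tilde O((\sigma^2SA)^{1/3}T^{2/3})$ when $\sigma$ is known, and the original rate when it is not. Second, this one-parameter family is optimal up to logarithmic factors among all tunings with nonincreasing nonnegative bonuses and nonincreasing step sizes that decay no faster than the inverse visit count. In particular, none of these tunings improves the exponent $2/3$, even with two states and two actions.

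## 1 Introduction

A model-free learner keeps a few numbers for each state-action pair and never estimates the transition kernel. Wei et al. (2020) gave the first such learner with sublinear regret in weakly communicating average-reward MDPs. Their algorithm, Optimistic Q-learning, runs discounted Q-learning with an exploration bonus and acts greedily with respect to the running minimum of its estimates.

Its regret bound grows as $T^{2/3}$, whereas the minimax rate is $\sqrt T$. Later model-free work reached $\sqrt T$ with different algorithms, paying either large powers of $S$ and $A$ or additional assumptions. This leaves a question about the original algorithm. Its step sizes and bonuses were inherited from the episodic and discounted settings, and the exponent $2/3$ comes from balancing two upper bounds. *What is the smallest regret that the same update rule can achieve when it is tuned well?*

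We answer this question, in all four parameters, for a class of tunings that we call *regular*. The class allows any horizon $H\ge2$ and any nonincreasing nonnegative bonus. It contains constant, polynomial, linear and rescaled linear step sizes.

Our first result (Section 4) is a better tuning. Replacing the $1/\sqrt\tau$ bonus by a $1/\tau$ bonus, where $\tau$ is the visit count, improves the dependence on the span from $\sigma$ to $\sigma^{2/3}$. The new bonus does not involve the span, so it also recovers the original rate without prior knowledge.

Our main result (Section 5) is that every regular tuning is matched by one of these, up to logarithmic factors and for all spans simultaneously. Suppose that the algorithm is to resolve reward differences of size $\epsilon$ within $n$ visits per pair. The proof shows that three requirements conflict:

- The horizon must satisfy $H\gtrsim\sigma/\epsilon$, or delayed rewards are undervalued.
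- The step size must satisfy $\alpha_n\gtrsim H/n$, or the optimistic initialization is not forgotten in time.
- The step size must satisfy $\sqrt{\sigma\alpha_n}\lesssim\epsilon$, or the running minimum turns noise into a permanent downward bias.

Together they force $n\gtrsim\sigma^2/\epsilon^3$. Table 1 compares the resulting bounds.

**Table 1.** Regret in weakly communicating MDPs with span at most $\sigma\ge1$. Logarithmic factors and lower-order terms are omitted.

| | Algorithm | Regret | Comment |
|---|---|---|---|
| Model-based | Boone & Zhang (2024) | $\sqrt{\sigma SAT}$ | minimax rate |
| Model-free | Zhang & Xie (2023) | $\sigma S^5A^2\sqrt T$ | $\sigma$ known |
| Model-free | Wei et al. (2020) | $\sigma(SA)^{1/3}T^{2/3}$ | $\sigma$ known |
| Model-free | **this work** | $(\sigma^2SA)^{1/3}T^{2/3}$ | $\sigma$ known |
| Model-free | **this work** | $\sigma(SA)^{1/3}T^{2/3}$ | $\sigma$ unknown |
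| Lower bound | **this work** | $(\sigma^2SA)^{1/3}T^{2/3}$ | every regular tuning |

## 2 Related Work

Optimistic Q-learning builds on the episodic algorithm of Jin et al. (2018) and its discounted version by Dong et al. (2019). For average rewards, Zhang & Xie (2023) obtain $\sqrt T$ regret through variance reduction. Our bound is smaller than theirs for $T$ up to about $\sigma^2S^{28}A^{10}$. Agrawal & Agrawal (2024) obtain $\sqrt T$ regret with a modified Q-learning update, assuming that some state is reached quickly under every policy. Discounting alone is not an obstacle, since a model-based learner can use it and attain the minimax rate (Zamir et al., 2026). Model-free sample complexity, as studied by Zurek & Chen (2026), is a separate question from regret.

Our upper bound borrows two ideas. Lee & Oh (2025) showed, for a model-based episodic algorithm, that an inverse-count bonus suffices if one settles for approximate optimism. The control of accumulated variance is a form of the total-variance argument of Azar et al. (2013). Here both are carried out through a single quadratic correction of the value function.

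The closest lower bound that we know is by Li et al. (2024). They show that discounted Q-learning with externally supplied samples has a suboptimal dependence on the horizon, because maximization biases its estimates upward. Our bound concerns a learner that collects its own samples, uses a downward bias, and changes the exponent of $T$. The permanent rejection of a good but noisy action is related to the hot-stove effect of Denrell & March (2001).

## 3 Preliminaries

We consider a finite weakly communicating MDP with at most $S$ states, $A$ actions, rewards $r(s,a)\in[0,1]$ and an unknown transition kernel. There are $J^*\in[0,1]$ and $v^*$ such that (Puterman, 2014)
$$J^*+v^*(s)=\max_a\Big\{r(s,a)+\mathbb E\big[v^*(s')\mid s,a\big]\Big\}.\tag{1}$$
Let $\pi^*(s)$ attain the maximum. The span is $\operatorname{sp}(v^*)=\max v^*-\min v^*$, and the regret is $R_T=\sum_{t\le T}(J^*-r(s_t,a_t))$.

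A *tuning* consists of a number $H\ge2$, step sizes $\alpha_\tau\in(0,1]$ and bonuses $b_\tau\ge0$. It may depend on $S$, $A$, $T$ and a bound on the span.

> **Algorithm 1: Optimistic Q-learning (Wei et al., 2020) with a general tuning**
>
> Set $\gamma=1-1/H$ and $Q_1\equiv\hat Q_1\equiv H$. Write $\hat V_t(s)=\max_a\hat Q_t(s,a)$. For $t=1,2,\dots$:
>
> 1. Play the smallest $a_t\in\arg\max_a\hat Q_t(s_t,a)$ and observe $s_{t+1}$.
> 2. With $\tau$ the number of visits to $(s_t,a_t)$, including this one, update that pair only:
> $$Q_{t+1}(s_t,a_t)=(1-\alpha_\tau)Q_t(s_t,a_t)+\alpha_\tau\big[r(s_t,a_t)+b_\tau+\gamma\hat V_t(s_{t+1})\big],$$
> $$\hat Q_{t+1}(s_t,a_t)=\min\{\hat Q_t(s_t,a_t),\,Q_{t+1}(s_t,a_t)\}.$$

We call the expression in square brackets the *target*. The entries of $\hat Q_t$ and $\hat V_t$ are nonincreasing in $t$ and lie in $[0,H]$.

**Definition 3.1.** A tuning is *regular* if $b_\tau$ and $\alpha_\tau$ are nonincreasing and $\tau\alpha_\tau$ is nondecreasing.

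The original choice, $\alpha_\tau=\frac{H+1}{H+\tau}$ and $b_\tau\propto\sigma\sqrt{H/\tau}$, is regular.

For a fixed tuning, let $\mathfrak R_T(\sigma)$ be the supremum of $\mathbb E[R_T]$ over initial states and over MDPs as above for which (1) has a solution of span at most $\sigma$.

## 4 A Bonus Proportional to the Step Size

Given $H\ge2$ and $\delta\in(0,1)$, we use
$$\alpha_\tau=\frac{H+1}{H+\tau},\qquad b_\tau=H\alpha_\tau\iota_\tau,\qquad \iota_\tau=\ln\frac{S(H+\tau)^2}{\delta}.\tag{2}$$
Since $\iota_\tau>2$, the bonus is decreasing, so this tuning is regular.

**Theorem 1.** *In every weakly communicating MDP, Algorithm 1 with tuning (2) satisfies, with probability at least $1-\delta$ and for all $T$,*
$$R_T\le\frac{(10\operatorname{sp}(v^*)+1)\,T}{H}+O\Big(SAH^2\ln^2\frac{S(H+T)}{\delta}\Big).$$

The two upper bounds in Table 1 follow by taking $H$ of order $(\sigma T/SA)^{1/3}$ and $(T/SA)^{1/3}$, respectively.

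### 4.1 Proof of Theorem 1

Write $\sigma=\operatorname{sp}(v^*)$ and normalize $v^*$ to take values in $[0,\sigma]$. We may assume $H\ge8\sigma$, since otherwise the bound exceeds $T$. Let $Pg(s)$ and $\mathrm{Var}_s(g)$ be the mean and variance of $g(s')$ when $\pi^*(s)$ is played in $s$.

The bonus in (2) need not keep the estimates above the optimal discounted values. We compare them instead with
$$V^-=K+v^*+\frac4H(v^*)^2,\qquad K=HJ^*-10\sigma.$$
The quadratic term creates enough slack in the Bellman inequality to pay for the variance. The following lemmas are proved in Appendix A.

**Lemma 2.** *For every $s$, we have $K\le V^-(s)\le K+\frac32\sigma\le H$ and*
$$V^-(s)\le r(s,\pi^*(s))+\gamma PV^-(s)-\frac{\mathrm{Var}_s(V^-)}{H}.$$

**Lemma 3.** *With probability at least $1-\delta$, we have $\hat V_t\ge V^-$ for all $t$.*

**Lemma 4.** *If $\hat V_t\ge K$ for all $t$, then for all $T$,*
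$$\sum_{t\le T}\Big(\frac KH-r(s_t,a_t)\Big)\le\frac TH+2SAH+SA\sum_{\tau\le T}b_\tau.$$

The theorem follows because $J^*=K/H+10\sigma/H$ and $\sum_{\tau\le T}b_\tau\le H(H+1)\iota_T\ln(1+T/H)$. ∎

## 5 $\tilde\Omega(T^{2/3})$ Regret for Every Regular Tuning

We now show that the trade-off in Theorem 1 cannot be improved. The place of a tuning on the trade-off curve is determined by its regret on MDPs of span zero.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $S,A\ge2$ and $T\ge3$, fix any regular tuning, and put*
$$h=\max\Big\{2,\sqrt{\mathfrak R_T(0)/(SA)}\Big\}.$$
*Then, for every $\sigma\ge1$,*
$$\mathfrak R_T(\sigma)\ge\frac{1}{C\ln^{75}T}\,\min\Big\{T,\ SAh^2+\frac{\sigma T}{h}\Big\}.$$

Thus tuning (2) with $H=h$ and $\delta=1/T$ is as good as the given tuning for every $\sigma\ge1$, up to logarithmic factors. We have not tried to optimize the power of the logarithm.

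**Corollary 6.** *Let $S,A\ge2$ and $\sigma\ge1$.*

1. *The infimum of $\mathfrak R_T(\sigma)$ over regular tunings is $\tilde\Theta\big(\min\{T,(\sigma^2SA)^{1/3}T^{2/3}\}\big)$.*
2. *A regular tuning with $\mathfrak R_T(1)=\tilde O((SA)^{1/3}T^{2/3})$ has $\mathfrak R_T(\sigma)=\tilde\Omega\big(\min\{T,\sigma(SA)^{1/3}T^{2/3}\}\big)$.*

The first part combines Theorems 1 and 5 with the inequality $x+y\ge x^{1/3}y^{2/3}$. In the second, the hypothesis gives $h\le2+\tilde O((T/SA)^{1/3})$. So a tuning that is optimal for span one must lose a factor $\sigma^{1/3}$ at span $\sigma$, as ours does when $\sigma$ is unknown.

### 5.1 The hard instances

**Parameters.** Write $B=\mathfrak R_T(0)$ and $L=\ln T$. A one-state MDP in which action 1 pays 0 and the others pay 1 shows that $B\ge1$. Hence $h^2\le4B$. By increasing $C$, we may assume that $L$ exceeds any given absolute constant, and we do so throughout.

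It suffices to prove that
$$\mathfrak R_T(\sigma)\ge L^{-75}\sigma T/h\qquad\text{for }1\le\sigma\le h.\tag{3}$$
Indeed, $\mathfrak R_T$ is nondecreasing, and either $B=SAh^2$ or $h=2$.

Put $\epsilon=L^{-33}\sigma/h$. If $\epsilon T\le4L^{41}B$, then (3) follows from $\mathfrak R_T(\sigma)\ge B$. From now on we assume
$$\epsilon T>4L^{41}B\ge L^{41}h^2.\tag{4}$$
Define
$$n=\lceil201h^2/\epsilon\rceil,\quad n_0=\lceil L^{27}\rceil n,\quad n_1=\lceil L^{12}\rceil n_0,\quad\omega=n_0\alpha_{n_0},\quad\bar\alpha=\alpha_{n_1}.$$
By (4) and regularity,
$$10n_1\le L^{40}h^2/\epsilon\le T/L,\qquad\bar\alpha\ge\omega/n_1.\tag{5}$$

**Two-state MDPs.** The MDP $M(p,r_0,r_1,c)$ has states $0$ and $1$, and starts in $0$. In state $x$, one action, called *go*, pays $r_x$ and switches state with probability $p\le1/2$. Every other action pays $c$ and stays in place.

If $c<(r_0+r_1)/2$, then go is optimal in both states, and (1) holds with
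$$J^*=\frac{r_0+r_1}2,\qquad v^*(1)-v^*(0)=\frac{r_1-r_0}{2p}.$$

**A comparison process.** Let $X_1=0,X_2,\dots$ be the Markov chain that switches with probability $p$. We couple it with the algorithm so that the $k$-th go-step, if it occurs, moves from $X_k$ to $X_{k+1}$. Let $N_k(x)=|\{j\le k:X_j=x\}|$.

Starting from $u_0(x)=H$, define
$$U_k(x)=\min\{u_\tau(x):0\le\tau<N_k(x)\},$$
with $U_k(x)=H$ if $N_k(x)=0$. At step $k$, with $x=X_k$ and $\tau=N_k(x)$, set
$$u_\tau(x)=(1-\alpha_\tau)u_{\tau-1}(x)+\alpha_\tau\big[r_x+b_\tau+\gamma U_k(X_{k+1})\big].\tag{6}$$
The process is defined for all $k$, whatever the algorithm does. Each $U_k(x)$ is nonincreasing in $k$ and lies in $[0,H]$. We write $U_k^{r_0,r_1}$ when the rewards need to be shown.

We say that the process *collapses* if $\min_xU_{10n_1}(x)<cH$. When it does, the algorithm stops playing the optimal action for good.

### 5.2 Proof of Theorem 5

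We use the four lemmas of Section 5.3. By Lemma 8(a), it is enough to find a two-state MDP with span at most $\sigma$ and $J^*-c\ge\epsilon$ whose process collapses with probability at least $1/3$.

**Case 1: large steps.** Suppose $\alpha_{n_0}>L^{-11}$. Take $M(\frac12,0,1,\frac12-\epsilon)$, which has span 1. Here $\omega\ge L^{16}n$ and $\bar\alpha\ge L^{-24}$, so Lemma 10 applies with $d\ge L^{-12}$. By Lemma 7,
$$d\omega/L^3\ge Ln>2H.$$
The sum $U_k(0)+U_k(1)$ cannot fall this far. Hence the process collapses with probability at least $0.99$.

**Case 2: small steps and a short horizon.** Suppose $\alpha_{n_0}\le L^{-11}$ and $8L^8\epsilon H\le\sigma$. Take
$$p=\frac1{4L^4H},\qquad r_0=0,\qquad r_1=4L^4\epsilon,\qquad c=L^4\epsilon.$$
The span is $8L^8\epsilon H\le\sigma$, and $r_1Hp=\epsilon$. Lemma 9 gives $U_{5n_1}(0)\le L^3\epsilon H<cH$ with probability at least $0.99$.

**Case 3: small steps and a long horizon.** Suppose $\alpha_{n_0}\le L^{-11}$ and $8L^8\epsilon H>\sigma$. Lemma 7 and (5) give
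$$\omega\ge\frac HL\ge\frac{\sigma}{L^{10}\epsilon},\qquad\bar\alpha\ge\frac{\sigma}{L^{50}h^2}.$$
Take $p=\max\{1/(2\sigma),\bar\alpha\}$ and $c=\frac12-\epsilon$. Then
$$d=\sqrt{\bar\alpha/p}\ge L^{-25}\sigma/h=L^8\epsilon.$$

Consider $M(p,0,1,c)$ and $M(p,1,0,c)$, driven by the same chain. Both have span at most $\sigma$. Since $H\ge\sigma$, Lemma 9 applies to this $p$ with zero rewards. Together with Lemma 8(b), it shows that with probability at least $0.99$,
$$U^{0,1}_{5n_1}(x)+U^{1,0}_{5n_1}(x)\le H+2L^3\epsilon H\qquad(x=0,1).$$
If neither process collapses, then $U^{1,0}_{5n_1}(x)\ge cH$ and $U^{0,1}_{10n_1}(x)\ge cH$. Therefore
$$\sum_x\big(U^{0,1}_{5n_1}(x)-U^{0,1}_{10n_1}(x)\big)\le4(L^3+1)\epsilon H.$$
On the event of Lemma 10, the same sum is at least $d\omega/L^3\ge L^4\epsilon H$, a contradiction. So with probability at least $0.98$, at least one of the two processes collapses. One of them therefore collapses with probability at least $0.49$.

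In each case $\mathfrak R_T(\sigma)\ge\epsilon T/10$, which proves (3). ∎

### 5.3 Auxiliary lemmas

All four lemmas assume the setting of Section 5.1, including (4). Their proofs are in Appendix B.

Let $I_r(\tau)$ be the value of $\hat Q$ after $\tau$ plays of an action that pays $r$ and stays in place. It does not depend on the other actions, because $\hat V$ equals this value whenever the action is played. Explicitly, $q_r(0)=I_r(0)=H$ and
$$q_r(\tau)=(1-\alpha_\tau)q_r(\tau-1)+\alpha_\tau\big[r+b_\tau+\gamma I_r(\tau-1)\big],\qquad I_r(\tau)=\min_{i\le\tau}q_r(i).$$
The first lemma says that low regret at span zero forces optimism to fade within $3n$ visits.

**Lemma 7.** *We have $b_n<\epsilon$, $I_0(n)<H$, $I_0(3n)\le2L\epsilon H$ and $H\le\min\{n,L\omega\}$.*

The second connects the comparison process to the regret. Its part (b) lets us avoid tracking the noise during the early visits.

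**Lemma 8.** *(a) Suppose that $M(p,r_0,r_1,c)$ has span at most $\sigma$, that $J^*-c\ge\epsilon$, and that its process collapses with probability at least $1/3$. Then $\mathbb E[R_T]\ge\epsilon T/10$.*

*(b) On every path of the chain, $U_k^{0,1}+U_k^{1,0}\le H+2U_k^{0,0}$.*

The third shows that optimism fades almost as quickly with two states as with one.

**Lemma 9.** *Suppose $\alpha_{n_0}\le L^{-11}$, $p\ge1/(4L^4H)$, $r_0=0$ and $r_1Hp\le\epsilon$. With probability at least $0.99$, we have $U_{5n_1}(x)\le(r_x+L^3\epsilon)H$ for both $x$.*

The last shows that noise then pushes the running minimum down at a steady rate.

**Lemma 10.** *Consider $M(p,0,1,\frac12-\epsilon)$. Suppose $\bar\alpha\le2p$, $\omega\ge L^4$ and $d:=\sqrt{\bar\alpha/p}\ge L\epsilon$. With probability at least $0.99$, either the process collapses or*
$$\sum_x\big(U_{5n_1}(x)-U_{10n_1}(x)\big)\ge d\omega/L^3.$$

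## 6 Conclusions

Among regular tunings, the best regret of Optimistic Q-learning is $\tilde\Theta(\min\{T,(\sigma^2SA)^{1/3}T^{2/3}\})$, and a bonus proportional to the step size attains it. The original guarantee is therefore tight in $S$, $A$ and $T$, and can be improved in the span.

The lower bound is specific to this algorithm and this class of tunings. It does not cover bonuses that depend on observed transitions, non-monotone schedules, or step sizes that decay faster than $1/\tau$. Lemma 10 also relies on the running minimum, and we do not know the best exponent once that operation is removed.

## A Omitted Proofs in Section 4

Let $\alpha_\tau^i=\alpha_i\prod_{j=i+1}^\tau(1-\alpha_j)$. Since $\alpha_1=1$, the value of $Q$ after $\tau\ge1$ visits is the average of the targets with these weights. As in Jin et al. (2018),
$$\sum_{i=1}^\tau\alpha_\tau^i=1,\qquad\alpha_\tau^i\le\alpha_\tau,\qquad\sum_{\tau\ge i}\alpha_\tau^i\le1+\frac1H.\tag{7}$$
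These facts hold for real $H$. The second follows from $\alpha_\tau^i/\alpha_\tau^{i+1}=i/(H+i)$. For the third, backward induction on $i$ gives $\sum_{\tau=i}^N\prod_{j=i+1}^\tau(1-\alpha_j)\le1+i/H$ for every $N$.

### A.1 Proof of Lemma 2

Since $H\ge8\sigma$, the map $z\mapsto z+4z^2/H$ is 2-Lipschitz on $[0,\sigma]$ and takes values in $[0,\frac32\sigma]$. This gives the range of $V^-$, and also $\mathrm{Var}_s(V^-)\le4\mathrm{Var}_s(v^*)$.

Write $r=r(s,\pi^*(s))$. By (1), $Pv^*-v^*=J^*-r\in[-1,1]$ at $s$. Hence
$$\begin{aligned}PV^--V^-&=J^*-r+\frac4H\Big[\mathrm{Var}_s(v^*)+(Pv^*-v^*)(Pv^*+v^*)\Big]\\&\ge J^*-r+\frac{\mathrm{Var}_s(V^-)}H-\frac{8\sigma}H.\end{aligned}$$
Subtracting $(1-\gamma)PV^-\le J^*-8\sigma/H$ proves the claim. ∎

### A.2 Proof of Lemma 3

Fix $s$ and $\tau$. Let $s_1',s_2',\dots$ be the successive next states of $(s,\pi^*(s))$, sampled independently in advance. Put
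$$D_i=PV^-(s)-V^-(s_i'),\qquad\lambda_i=\frac{\alpha_\tau^i}{H\alpha_\tau}\le\frac1H.$$
Then $|\lambda_iD_i|\le1$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb Ee^{\lambda_iD_i}\le\exp(\lambda_i\mathrm{Var}_s(V^-)/H)$. By Markov's inequality, with probability at least $1-e^{-\iota_\tau}$,
$$\sum_{i\le\tau}\alpha_\tau^iD_i\le\frac{\mathrm{Var}_s(V^-)}H+b_\tau.$$
The failure probabilities sum to at most $\delta$ over all $s$ and $\tau$.

On the remaining event, we show by induction on time that $Q_t(s,\pi^*(s))\ge V^-(s)$ for all $s$. This implies the same bound for the running minimum, and hence for $\hat V_t$. It holds initially because $V^-\le H$. After the $\tau$-th visit, the induction hypothesis and $b_i\ge b_\tau$ give
$$Q(s,\pi^*(s))\ge r+b_\tau+\gamma\sum_i\alpha_\tau^iV^-(s_i')\ge r+\gamma PV^-(s)-\frac{\mathrm{Var}_s(V^-)}H.$$
By Lemma 2, this is at least $V^-(s)$. ∎

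### A.3 Proof of Lemma 4

We use the telescoping argument of Wei et al. (2020), with the constant $K$ as the baseline. Let $W_t=\hat V_t-K\ge0$, let $\tau_t$ be the visit count used at time $t$, and put
$$y_t=r(s_t,a_t)+b_{\tau_t}+1-K/H\ge0.$$
Adding $1-K$ to the target at time $t$ gives the nonnegative number $y_t+\gamma W_t(s_{t+1})$.

Each entry of $\hat Q$ falls by at most $H$ in total. Greediness therefore gives
$$\sum_{t\le T}\hat V_t(s_t)\le SAH+\sum_{t\le T}Q_{t+1}(s_t,a_t).$$
Expand each $Q_{t+1}$ as an average of targets. By (7) and $(1+1/H)\gamma\le1$,
$$T+\sum_{t\le T}W_t(s_t)\le SAH+\Big(1+\frac1H\Big)\sum_{t\le T}y_t+\sum_{t\le T}W_t(s_{t+1}).$$
Each entry of $\hat V$ also falls by at most $H$, and $W_{T+1}(s_{T+1})\le W_1(s_1)$. So the last sum is at most $SH+\sum_{t\le T}W_t(s_t)$. It follows that $\sum_{t\le T}y_t\ge T-T/H-2SAH$, which implies the lemma. ∎

## B Omitted Proofs in Section 5

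Write $\Lambda(\tau)=\sum_{i\le\tau}\alpha_i$ and $f=I_0$.

### B.1 Proof of Lemma 7

**Step 1: a test with span zero.** Consider one state in which action $A$ pays $\epsilon$ more than the other actions, which all pay the same. We claim that the following is impossible:

$(*)$ Action $A$ is not played more than $3n$ times until every other action has been played at least $n$ times.

Suppose $(*)$ holds, and let $m=\min\{T,4An\}\ge6n$. Among the first $m$ plays, the number of suboptimal ones is at least $\min\{m-3n,(A-1)n\}\ge m/8$.

Arrange $S$ copies of this state in a line, and start in the first. In each copy except the last, every action advances to the next copy with probability $1/m$ and otherwise stays. The last copy is absorbing. This MDP is weakly communicating, $v^*=0$ solves (1), and every step has nonnegative regret. In each copy, the algorithm follows the one-state action sequence until it leaves.

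If $i-1\le(T-m)/(2m)$, Markov's inequality shows that copy $i$ is reached within $T-m$ steps with probability at least $1/2$. It is then occupied for at least $m$ steps with probability at least $1/e$. There are at least $\min\{S,T/(3m)\}$ such copies. Thus
$$B\ge\frac{\epsilon m}{16e}\min\Big\{S,\frac T{3m}\Big\}\ge\frac{\epsilon}{200}\min\{SAn,T\}.$$
The right side exceeds $B$, by (4) and because $\epsilon SAn\ge201SAh^2\ge201B$. This proves the claim.

**Step 2: two applications.** If $I_{1-\epsilon}(n)=H$, then the rewards $1-\epsilon$ and $1$ satisfy $(*)$, by the tie-breaking rule. Hence $I_{1-\epsilon}(n)<H$. At the first $\tau\le n$ with $q_{1-\epsilon}(\tau)<H$, the target $H-\epsilon+b_\tau$ is below $H$. So $b_n<\epsilon$. Monotonicity in the reward also gives $I_0(n)<H$.

If $I_0(n)>I_\epsilon(3n)$, then the rewards $0$ and $\epsilon$ satisfy $(*)$. Hence $I_0(n)\le I_\epsilon(3n)$. By induction, both $q_\epsilon(\tau)-q_0(\tau)$ and $I_\epsilon(\tau)-I_0(\tau)$ are at most $\epsilon\Lambda(\tau)$. Therefore
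$$f(n)-f(3n)\le\epsilon\Lambda(3n).\tag{8}$$

**Step 3: consequences.** Let $\tau_0\le n$ be the first index with $f(\tau_0)<H$. At this index $q_0$ decreases, so it is at least its target. The targets are nonincreasing. By induction, $q_0$ stays above its target, is nonincreasing, and equals $f$ from then on. Thus
$$b_\tau\le f(\tau)/H<1\quad(\tau\ge\tau_0),\qquad f(\tau-1)-f(\tau)=\alpha_\tau\Big(\frac{f(\tau-1)}H-b_\tau\Big)\quad(\tau>\tau_0).\tag{9}$$
Summing over $n<\tau\le3n$ and using (8),
$$\big(\Lambda(3n)-\Lambda(n)\big)\big(f(3n)/H-\epsilon\big)\le\epsilon\Lambda(3n).$$
Regularity gives $\Lambda(n)\le n\alpha_n(1+L)$ and $\Lambda(3n)-\Lambda(n)\ge\frac23n\alpha_n$. Hence $f(3n)\le2L\epsilon H$.

For every $\tau\ge1$, we have $f(\tau)\ge(1-\alpha_\tau/H)f(\tau-1)$. Since $-\ln(1-z)\le z+z^2$ on $[0,\frac12]$, it follows that for $j\ge3n$ and $0\le\tau\le j$,
$$\frac{f(\tau)}H\le2L\epsilon\,\exp\Big(\frac1H\sum_{\tau<i\le j}(\alpha_i+\alpha_i^2)\Big).\tag{10}$$
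Taking $\tau=0$ and using $2L\epsilon\le e^{-6}$ gives $H\le\Lambda(j)/3$. The choice $j=3n$ gives $H\le n$. The choice $j=n_0$ gives $H\le\omega(1+L)/3\le L\omega$. ∎

We record one more consequence. Up to index $\tau_0$, the targets in (6) exceed those of $q_0$ by at most 1. After that they are at most $2+\gamma H=H+1$. So, for all rewards and paths,
$$u_\tau(x)\le H+1\qquad(\tau\ge\tau_0).\tag{11}$$

### B.2 Proof of Lemma 8

(a) An action that pays $c$ and stays in place always has $\hat Q\ge cH$. This follows by induction from $b_\tau\ge0$ and $c+\gamma cH=cH$. Hence $\hat V_t\ge cH$ in both states.

We claim that if the $k$-th go-step occurs at time $t$, then $\hat V_t\le U_k$, and the updated $Q$-value is at most $u_{N_k(X_k)}(X_k)$. We use induction on $k$. If $N_k(x)=0$, then $U_k(x)=H\ge\hat V_t(x)$. Otherwise, let $t'\le t$ be the time of the latest go-step from $x$. Since go was greedy then,
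$$\hat V_t(x)\le\hat V_{t'}(x)=\hat Q_{t'}(x,\text{go})\le U_k(x).$$
The last inequality is the induction hypothesis for the earlier updates. Comparing the update at time $t$ with (6) completes the induction.

On collapse, the algorithm therefore makes fewer than $10n_1\le T/2$ go-steps. Summing (1) along the trajectory gives
$$\mathbb E[R_T]=(J^*-c)\,\mathbb E\big[|\{t\le T:a_t\ne\text{go}\}|\big]+\mathbb E\big[v^*(s_{T+1})-v^*(s_1)\big]\ge\frac{\epsilon T}6-\sigma.$$
By (4) and $\sigma\le h$, this is at least $\epsilon T/10$.

(b) For a fixed path, $U_k$ is built from affine functions of $(r_0,r_1)$ by taking nonnegative combinations and minima. It is therefore concave in $(r_0,r_1)$, so $U_k^{0,1}+U_k^{1,0}\le2U_k^{1/2,1/2}$. Induction in (6) gives $U_k^{1/2,1/2}\le H/2+U_k^{0,0}$. ∎

### B.3 Proof of Lemma 9

Here and in B.4, we generate the chain by giving each state its own sequence of independent Bernoulli$(p)$ coins, one for each visit.

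**Step 1: blocks.** Let
$$\eta=1/L,\qquad\nu=\lceil L^4\rceil,\qquad m=\lfloor(1-\eta/2)\nu/p\rfloor.$$
By Lemma 7, $m\le8L^8H\le8L^9\omega$. Divide the path into blocks of $\nu$ round trips $0\to1\to0$.

By Chernoff's bound, except with probability $e^{-\Omega(L^2)}$, a run of $m$ coins has fewer than $\nu$ successes and a run of $\lfloor(1+\eta)m\rfloor$ coins has at least $\nu$. So with probability at least $0.99$, each of the first $T$ blocks contains between $m+1$ and $(1+\eta)m$ visits to each state. We work on this event.

**Step 2: an envelope.** Define
$$G(\tau)=2L\epsilon\exp\Big(\frac{\Lambda(n_1)-\Lambda(\tau)}H\Big),\qquad M_j=LH\,G(jm)^{1-5\eta}.$$
Let $j_0$ be the least integer with $j_0\ge L$, $j_0m>\tau_0$ and $j_0m\ge L^{10}\omega$. Then
$$j_0m-\tau_0+1\le L^{11}\omega\le n_0,\qquad\alpha_{j_0m}\le L^{-10}.$$

Regularity gives $\alpha_\tau\le\min\{1,\omega/\tau\}$ for $\tau\le n_0$, and $\alpha_\tau\ge\omega/\tau$ for $\tau\ge n_0$. Comparing sums with integrals, and using that $\alpha$ is nonincreasing,
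$$\sum_{\tau\le n_0}\alpha_\tau^2\le2\omega,\qquad\Lambda(j_0m)-\Lambda(\tau_0-1)\le\omega(1+11\ln L),$$
$$\Lambda(n_1)-\Lambda(n_0)\ge\omega\ln(L^{12}/2)\ge\omega(3+11\ln L).$$
Apply (10) with $j=n_0$ and $\tau=\tau_0-1$, where $f(\tau)=H$. The three estimates give $G(j_0m)\ge1$, so $M_{j_0}\ge H+1$.

Similarly, (9) and (10) give $b_\tau\le G(\tau)$ for $\tau_0\le\tau\le n_0$. For $n_0<\tau\le n_1$, we have $b_\tau<\epsilon\le G(\tau)$. Since $b_\tau<1$ and $\min\{1,G\}\le G^{1-5\eta}$, we obtain
$$\max\{b_{jm},2\epsilon\}\le\eta M_j/H\qquad(j\ge j_0,\ jm\le n_1).\tag{12}$$

**Step 3: induction over blocks.** Put $e_\tau(x)=u_\tau(x)-r_xH$ and $j_1=\lceil n_1/m\rceil$. We claim that after $j$ blocks, for $j_0\le j\le j_1$, the last two values of $e(x)$ are at most $M_j$ in both states. For $j=j_0$, this follows from (11).

Assume the claim for some $j<j_1$, and write $M=M_j$ and $\alpha=\alpha_{jm}$. During the next block, $U_k(x)\le r_xH+M$ for both $x$. The visit counts in this block lie in $(jm,(1+\eta)(j+1)m]$, so the step sizes lie in $[(1-2\eta)\alpha,\alpha]$.

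Fix $x$ and put $g_\tau=M-e_\tau(x)$, which is nonnegative at the start of the block. On a step that stays in $x$, we use $U_k(x)\le u_{\tau-1}(x)$ and (12) to get
$$g_\tau\ge(1-\alpha_\tau/H)\,g_{\tau-1}+\alpha_\tau(1-\eta)M/H.$$
On each of the $\nu$ steps that leave $x$,
$$g_\tau\ge(1-\alpha_\tau)\,g_{\tau-1}+\alpha_\tau(1-\eta)M/H-\alpha_\tau r_1H.$$

The product of all the factors multiplying $g$ in the block is at least
$$1-2m\alpha/H-\nu\alpha\ge1-18L^8\alpha\ge1-\eta.$$
The negative terms total at most $\nu\alpha\epsilon/p\le2m\alpha\epsilon\le\eta m\alpha M/H$. Hence, after $m$ or more visits to $x$ in the block,
$$g_\tau\ge\big[(1-\eta)^2(1-2\eta)-\eta\big]\frac{m\alpha M}H\ge(1-5\eta)\frac{m\alpha M}H\ge M_j-M_{j+1}.$$
The last step uses $\Lambda((j+1)m)-\Lambda(jm)\le m\alpha$ and $1-e^{-z}\le z$. The block has at least $m+1$ visits to $x$, so the claim holds for $j+1$.

The first $j_1$ blocks take at most $2(1+\eta)(n_1+m)\le5n_1$ steps. Since $2L\epsilon\ge1/T$,
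$$M_{j_1}\le LH(2L\epsilon)^{1-5/L}\le2e^5L^2\epsilon H\le L^3\epsilon H.\qquad∎$$

### B.4 Proof of Lemma 10

**Step 1: blocks.** Let $\ell=\lceil L^2/\bar\alpha\rceil$, so that $p\ell\ge L^2/2$. Call the path *balanced* if, among its first $10n_1$ steps, every $3\ell$ consecutive steps include more than $\ell$ visits to each state.

From any fixed step, except with probability $e^{-\Omega(L^2)}$, the next $\ell$ coins of each state have at most $1.2p\ell$ successes, and its next $2\ell$ coins have at least $1.8p\ell$. The numbers of departures from the two states differ by at most one. A union bound therefore shows that the path is balanced with probability at least $0.995$.

Divide steps $5n_1+1,\dots,10n_1$ into blocks of length $3\ell$, discarding any remainder. Since $n_1\bar\alpha\ge\omega\ge L^4$, there are at least $\omega/(2L^2)$ blocks. On a balanced path, both visit counts are at least $n_1$ when the first block starts. All step sizes in the blocks then lie in $[\bar\alpha/10,\bar\alpha]$, and all bonuses are below $\epsilon$.

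**Step 2: the decrease in one block.** Consider the block that starts after step $k$. Put $V_x=U_k(x)$ and $D=V_1-V_0$.

Unroll the next $\ell$ updates of state $x$. They put a weight $\kappa_0\le e^{-L^2/10}$ on its current value, and weights $\kappa_1,\dots,\kappa_\ell\le\bar\alpha$ on the targets. These weights sum to one and are determined at the start of the block. Let $\xi_1,\dots,\xi_\ell$ be the next coins of $x$, and set $\hat p_x=\sum_{i\ge1}\kappa_i\xi_i$.

We have $\kappa_0(H+1)\le\epsilon$, because $H\le n\le T$ and $\epsilon\ge1/T$. On a balanced path, (11) and the monotonicity of $U$ therefore give
$$U_{k+3\ell}(x)\le r_x+2\epsilon+\gamma V_x+\gamma\hat p_x(V_{1-x}-V_x).$$
If the process does not collapse, then $V_x/H\ge\frac12-\epsilon$. The decreases $\Delta_x=V_x-U_{k+3\ell}(x)\ge0$ then satisfy
$$\Delta_0\ge\tfrac12-\gamma\hat p_0D-3\epsilon,\qquad\Delta_1\ge\gamma\hat p_1D-\tfrac12-3\epsilon.$$
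Consequently,
$$\Delta_0+\Delta_1\ge\begin{cases}\frac12(1-\hat p_0/p)-3\epsilon&\text{if }\gamma pD\le\frac12,\\[2pt]\frac12(\hat p_1/p-1)-3\epsilon&\text{otherwise.}\end{cases}\tag{13}$$
Which case applies is known at the start of the block.

**Step 3: fluctuations.** Condition on the history at the start of a block at which both counts are at least $n_1$. Let $Z=\hat p_x-(1-\kappa_0)p$. It has mean zero and variance $s^2=p(1-p)\sum_{i\ge1}\kappa_i^2$.

The last $\lceil10/\bar\alpha\rceil$ weights sum to at least $1-1/e$. The Cauchy–Schwarz inequality then gives $s^2=\Omega(p\bar\alpha)$, that is, $s=\Omega(pd)$. Since $\bar\alpha\le2p$,
$$\mathbb EZ^4\le3s^4+\bar\alpha^2s^2=O(s^4).$$
By Hölder's inequality, $\mathbb E|Z|\ge s^3/(\mathbb EZ^4)^{1/2}=\Omega(s)$. The positive and negative parts of $Z$ each have mean $\mathbb E|Z|/2$ and second moment at most $s^2$.

Apply the Paley–Zygmund inequality to each part, and note that $\kappa_0\le\epsilon\le d/L$. This gives an absolute constant $c_0>0$ such that each of the events
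$$\hat p_x\le p(1-c_0d),\qquad\hat p_x\ge p(1+c_0d)$$
has conditional probability at least $c_0$.

Mark a block if $\hat p_0\le p(1-c_0d)$ in the first case of (13), or if $\hat p_1\ge p(1+c_0d)$ in the second. Also mark it if either count is below $n_1$ at its start, or if either state has at most $\ell$ visits in it. Each mark is determined by the end of its block and has conditional probability at least $c_0$. There are at least $L^2/2$ blocks, so with probability at least $0.995$, a fraction $c_0/2$ of them or more are marked.

On a balanced path without collapse, (13) shows that each marked block has $\Delta_0+\Delta_1\ge c_0d/2-3\epsilon\ge c_0d/4$. The total decrease is then at least
$$\frac{c_0d}4\cdot\frac{c_0}2\cdot\frac{\omega}{2L^2}\ge\frac{d\omega}{L^3}.\qquad∎$$
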